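# A Short Proof of the Decision-Estimation Bounds for Interactive Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Kakade, Qian, and Rakhlin (2021) showed that the Decision-Estimation Coefficient (DEC) controls regret in interactive decision making from below and, up to an estimation term, from above. We give short, self-contained proofs of both directions.

- **Lower bound.** The in-probability and in-expectation bounds both follow from one pathwise inequality and one elementary induction. The proof uses no chain rule for Hellinger distance or KL divergence, and it loses no logarithmic factor.
- **Upper bound.** One supermartingale handles finite and infinite model classes together, with no boundedness assumption on densities.

The original characterization of learnability follows in a few lines.

## 1 Introduction

A learner that chooses its own experiments must often pay for information with reward. Foster, Kakade, Qian, and Rakhlin (2021), henceforth FKQR, introduced a single quantity that measures this price across bandits and reinforcement learning. Their central theorem says that no algorithm can avoid paying it.

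The idea behind the theorem is brief. Run the algorithm on a reference model, and use the DEC to find an alternative on which the resulting decisions are both poor and uninformative. Turning this into a proof raises two difficulties.

1. *Adaptivity.* The DEC measures information one round at a time, while regret depends on the whole history. The general proofs we know bridge the two with an approximate chain rule for Hellinger distance, which is a theorem in its own right.
2. *Scale.* Regret can be as large as $T$, but the DEC at scale $\gamma$ only pays for changing the measure of a variable of size about $\gamma$.

We resolve the first by proving only the one-sided comparison that is needed, which admits a direct induction. We resolve the second by clipping.

### 1.1 Framework: Decision Making with Structured Observations

A *model* $M$ is a probability kernel from decisions $\pi\in\Pi$ to outcomes $y=(r,o)$, consisting of a real reward and an observation. Let $f^M(\pi)$ be the mean reward, $\pi_M$ a maximizer of $f^M$, and $g^M(\pi)=f^M(\pi_M)-f^M(\pi)$. The true model lies in a known class $\mathcal M$, and all mean rewards lie in $[0,1]$.

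In each round $t=1,\dots,T$, an algorithm chooses a distribution $p^t$ based on the history, draws $\pi^t\sim p^t$, and receives an outcome $y^t$ from the true model. We write $\mathbb P^M$ and $\mathbb E^M$ when the true model is $M$. The regret relative to $M$ is
$$
\mathrm{Reg}^M=\sum_{t=1}^T\mathbb E_{\pi\sim p^t}[g^M(\pi)]\in[0,T].
$$
This function of the history is defined whether or not $M$ generated the data. The minimax regret is $\mathfrak M(\mathcal M,T)=\inf_{p^1,\dots,p^T}\sup_{M\in\mathcal M}\mathbb E^M[\mathrm{Reg}^M]$.

### 1.2 The Decision-Estimation Coefficient

Let $D_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. For a reference model $\bar M$ and a scale $\gamma>0$, FKQR define
$$
\mathsf{dec}_\gamma(\mathcal M,\bar M)=\inf_{p\in\Delta(\Pi)}\sup_{M\in\mathcal M}\mathbb E_{\pi\sim p}\Big[g^M(\pi)-\gamma D_H^2\big(M(\pi),\bar M(\pi)\big)\Big],
$$
and $\mathsf{dec}_\gamma(\mathcal M)=\sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma(\mathcal M,\bar M)$. Their bounds involve two localized classes:
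$$
\begin{aligned}
\mathcal M_\varepsilon(\bar M)&=\{M\in\mathcal M: f^M(\pi_M)\le f^{\bar M}(\pi_{\bar M})+\varepsilon\},\\
\mathcal M^\infty_\varepsilon(\bar M)&=\{M\in\mathcal M:\|g^M-g^{\bar M}\|_\infty\le\varepsilon\}.
\end{aligned}
$$
The DEC is monotone in the class, so the localized DEC is nondecreasing in $\varepsilon$.

### 1.3 Contributions

- **The main lower bound.** Our principal contribution is the proof of Theorem 1, which implies FKQR's Theorems 3.1 and 3.2. It uses only Lemma 1, proved from the definition of $D_H^2$, and the AM-GM inequality.
- **The matching upper bound.** Theorem 2 implies their Theorems 3.3 and 3.4. We keep their algorithm and localization argument, and simplify the estimation analysis.
- **Learnability.** Theorem 3 recovers their Theorem 3.5.

### 1.4 Organization

Section 2 records assumptions and notation. Section 3 states the results and contains the entire proof of the lower bound. Sections 4 and 5 discuss related work and scope. The remaining proofs are in the appendix.

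## 2 Preliminaries

**Divergences.** We use three standard facts: $D_H$ is a metric, $D_H^2$ is jointly convex, and total variation distance is at most $D_H$.

**Rewards.** The lower bound for $\mathcal M_\varepsilon(\bar M)$ requires that nearby distributions have nearby means.

**Assumption 1.** There is $L>0$ such that $|f^M(\pi)-f^{M'}(\pi)|\le L\,D_H(M(\pi),M'(\pi))$ for all $M,M'\in\mathcal M$ and $\pi\in\Pi$.

This holds whenever rewards lie in an interval of length $L$. The printed statement of FKQR's Theorem 3.1 mentions only bounded means. Its proof, however, uses Assumption 1 with $L=\sqrt2$, in the bound on "Term III" of their Lemma C.1. Some such hypothesis is necessary: Appendix B.3 shows that the statement is false for bounded means alone. We recover it for every $L\le 64$.

**Covering numbers.** An $\alpha$-cover is a set $\mathcal C\subseteq\mathcal M$ such that every $M\in\mathcal M$ has some $M'\in\mathcal C$ with $\sup_\pi D_H(M(\pi),M'(\pi))\le\alpha$. Let $\mathsf{est}(\mathcal M,T)$ be the infimum of $\log|\mathcal C|+\alpha^2T$ over all $\alpha\ge0$ and all $\alpha$-covers. In particular, $\mathsf{est}(\mathcal M,T)\le\log|\mathcal M|$.

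**Conventions.** We write $x_+=\max\{x,0\}$, and $\mathrm{co}(\mathcal M)$ for the convex hull. For upper bounds only, we adopt two conventions of FKQR. Models have jointly measurable densities $m^M(y\mid\pi)$ with respect to a common kernel, and the minimizers used by the algorithm exist and are chosen measurably.

## 3 Regret Bounds and Learnability

### 3.1 Lower Bound: One Inequality for Probability and Expectation

**Theorem 1 (Main lower bound).** *Let $d$ be either of the following quantities, where case (a) requires Assumption 1:*
$$
\begin{aligned}
\text{(a)}\quad d&=\sup_{\gamma\ge2L\sqrt T}\ \sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma\big(\mathcal M_{\gamma/(8T)}(\bar M),\bar M\big),\\
\text{(b)}\quad d&=\sup_{\gamma>0}\ \sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma\big(\mathcal M^\infty_{\gamma/(4T)}(\bar M),\bar M\big).
\end{aligned}
$$
*Then for every algorithm and every $s\ge0$,*
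$$
\sup_{M\in\mathcal M}\mathbb E^M\big[(\mathrm{Reg}^M-s)_+\big]\ \ge\ \frac{dT-s}{3}.\tag{1}
$$
*In particular, $\mathfrak M(\mathcal M,T)\ge dT/3$. Moreover, for every $\delta\in(0,1)$, some $M\in\mathcal M$ satisfies*
$$
\mathbb P^M\big(\mathrm{Reg}^M\ge(d-2\delta)T\big)\ \ge\ \delta/2.\tag{2}
$$

**Recovering the original statements.** Let $C(T)=2^{15}\log(2T\wedge V)$, where $V\ge e$ is FKQR's density-ratio parameter, and let $\varepsilon_\gamma=\gamma/(C(T)T)$. Their Theorem 3.1 asserts that for some model, with probability at least $\delta/2$, regret is at least
$$
\frac1{6C(T)}\max_{\gamma>\sqrt{C(T)T}}\min\Big\{\Big(\sup_{\bar M\in\mathcal M}\mathsf{dec}_\gamma(\mathcal M_{\varepsilon_\gamma}(\bar M),\bar M)-15\delta\Big)T,\ \gamma\Big\}.\tag{3}
$$
We have $C(T)\ge2^{14}$. So $\varepsilon_\gamma\le\gamma/(8T)$, and every $\gamma$ in (3) is allowed in case (a) when $L\le64$. Hence (3) is at most $(d-2\delta)_+T$, and their theorem follows from (2).

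Their Theorem 3.2 is the in-expectation bound of case (b), with the smaller radius $\gamma/(2^{11}T\log(2T\wedge V))$ and the smaller constant $1/6$. Case (a) shows that an in-expectation bound also holds under the weaker form of localization.

#### 3.1.1 A One-Sided Change of Measure

Fix models $M$ and $\bar M$. Abbreviate $\mathbb E=\mathbb E^M$ and $\bar{\mathbb E}=\mathbb E^{\bar M}$, and set
$$
h(\pi)=D_H^2\big(M(\pi),\bar M(\pi)\big),\qquad H=\sum_{t=1}^T\mathbb E_{\pi\sim p^t}[h(\pi)].
$$

**Lemma 1.** *For every algorithm and every measurable function $X$ of the history with values in $[0,1]$,*
$$
\bar{\mathbb E}[X]\le2\,\mathbb E[X]+2\,\bar{\mathbb E}[H].
$$

**Proof.** We show by induction on $T$ that for all algorithms, all such $X$, and all $w\ge0$,
$$
\tfrac12\bar{\mathbb E}[X]\le w^2\,\mathbb E[X]+(1-w)^2+\bar{\mathbb E}[H].\tag{4}
$$
The lemma is the case $w=1$. When $T=0$, $X$ is a constant in $[0,1]$, and (4) follows from $w^2+(1-w)^2\ge\frac12$.

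Let $T\ge1$. The right side of (4) increases in $w$ on $[1,\infty)$, so we may assume $w\le1$.

Given the first round $(\pi,y)$, the remaining rounds form an algorithm with horizon $T-1$. Let $\mathbb E_{\pi,y}$ and $\bar{\mathbb E}_{\pi,y}$ denote expectations when it is run on $M$ and on $\bar M$, and let $H'$ be $H$ without its first summand.

Fix $\pi$, and let $m,\bar m$ be the densities of $M(\pi),\bar M(\pi)$ with respect to their sum. Apply the induction hypothesis with parameter $w\sqrt{m(y)/\bar m(y)}$, and multiply by $\bar m(y)$:
$$
\tfrac12\bar m\,\bar{\mathbb E}_{\pi,y}[X]\le w^2m\,\mathbb E_{\pi,y}[X]+\big(\sqrt{\bar m}-w\sqrt m\big)^2+\bar m\,\bar{\mathbb E}_{\pi,y}[H'].
$$
This also holds trivially where $\bar m(y)=0$. Since $\int\sqrt{m\bar m}=1-h(\pi)/2$,
$$
\int\big(\sqrt{\bar m}-w\sqrt m\big)^2=(1-w)^2+w\,h(\pi)\le(1-w)^2+h(\pi).
$$
Integrating over $y$, and then over $\pi\sim p^1$, gives (4). ∎

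The parameter $w$ tracks the square root of the likelihood ratio, reset to $1$ whenever it exceeds $1$. The reset is free because a history that is more likely under $M$ only helps the inequality.

#### 3.1.2 Theorem 1: Proof

Fix $\gamma$ and $\bar M$ as in the definition of $d$, and fix $M$ in the corresponding localized class. Write $G=\mathrm{Reg}^M$ and $\bar G=\mathrm{Reg}^{\bar M}$.

**Localization.** For every decision,
$$
g^M-g^{\bar M}\le\frac{\gamma}{4T}+\frac\gamma2h.
$$
In case (b) this is immediate. In case (a), Assumption 1 and AM-GM give
$$
g^M-g^{\bar M}\le\frac{\gamma}{8T}+L\sqrt h\le\frac\gamma{8T}+\frac{L^2}{2\gamma}+\frac\gamma2h,
$$
and $L^2/(2\gamma)\le\gamma/(8T)$ because $\gamma\ge2L\sqrt T$. Averaging over $p^t$ and summing over rounds, we get $G\le\bar G+\frac\gamma4+\frac\gamma2H$ on every history.

**Clipping.** Let $Y=\min\{(G-s)_+,\gamma/4\}$. On every history,
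$$
G-s\le(\bar G-s)_++Y+\tfrac\gamma2H.\tag{5}
$$
This is trivial if $Y=(G-s)_+$, and it follows from the previous step if $Y=\gamma/4$.

**Change of measure.** Lemma 1 with $X=4Y/\gamma$ gives $\bar{\mathbb E}[Y]\le2\,\mathbb E[(G-s)_+]+\frac\gamma2\bar{\mathbb E}[H]$. Applying $\bar{\mathbb E}$ to (5), we obtain
$$
\bar{\mathbb E}[G-\gamma H]\le s+\bar{\mathbb E}[(\bar G-s)_+]+2\,\mathbb E[(G-s)_+]\le s+3A,
$$
where $A$ is the left side of (1).

Let $\bar p=\bar{\mathbb E}\big[\frac1T\sum_tp^t\big]$, so that $\bar{\mathbb E}[G-\gamma H]=T\,\mathbb E_{\pi\sim\bar p}[g^M(\pi)-\gamma h(\pi)]$. The distribution $\bar p$ does not depend on $M$. The supremum of this expression over $M$ is therefore at least $T$ times the localized DEC. Taking suprema over $\bar M$ and $\gamma$ gives $dT\le s+3A$, which is (1).

The bound on $\mathfrak M$ is the case $s=0$. For (2), let $s=(d-2\delta)T$; there is nothing to prove if $s<0$. Otherwise $(\mathrm{Reg}^M-s)_+\le T\cdot\mathbb 1\{\mathrm{Reg}^M\ge s\}$, so (1) gives $\sup_M\mathbb P^M(\mathrm{Reg}^M\ge s)\ge2\delta/3>\delta/2$. ∎

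### 3.2 Upper Bound: Finite and Infinite Model Classes

Fix $\gamma>0$ and $\delta\in(0,1)$, and define
$$
K=\mathsf{est}(\mathcal M,T)+\log\tfrac1\delta,\qquad
D=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\mathsf{dec}_\gamma(\mathcal M,\bar M),
$$
$$
\psi(\varepsilon)=\sup_{\bar M\in\mathrm{co}(\mathcal M)}\mathsf{dec}_\gamma(\mathcal M_\varepsilon(\bar M),\bar M),\qquad
\bar\varepsilon=\frac{\gamma K}{T}+D+\frac1\gamma .
$$
The function $\psi$ is nondecreasing and at most $D$. It is nonnegative because each $\bar M\in\mathcal M$ belongs to its own localized class.

We use FKQR's Estimation-to-Decisions algorithm (E2D) with confidence sets, which is Option II of their Algorithm 1. Given estimates $\widehat M^i$ from an oracle, let
$$
e_i(M)=\mathbb E_{\pi\sim p^i}\big[D_H^2(M(\pi),\widehat M^i(\pi))\big],\qquad
\mathcal M^t=\Big\{M\in\mathcal M:\sum_{i<t}e_i(M)\le50K\Big\}.
$$
In round $t$, E2D plays a distribution $p^t$ attaining $\mathsf{dec}_\gamma(\mathcal M^t,\widehat M^t)$.

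**Theorem 2 (Main upper bound).** *Suppose rewards lie in $[0,1]$ and the true model is $M^\star\in\mathcal M$. With the oracle of Appendix B.1, E2D satisfies, with probability at least $1-\delta$,*
$$
\mathrm{Reg}^{M^\star}\le\sum_{t=1}^T\psi\big(300\,\bar\varepsilon\,T/t\big)+50\gamma K.\tag{6}
$$
*If there is $c>1$ such that $\psi(c\varepsilon)\le c\,\psi(\varepsilon)$ for all $\varepsilon>0$, then the right side is at most*
$$
300\,c\log(eT)\cdot\psi(\bar\varepsilon)\,T+50\gamma K.\tag{7}
$$

**Recovering the original statements.** The growth condition follows from FKQR's Assumption 3.1. Their Theorem 3.3 bounds regret by
$$
O(c^2\log_cT)\cdot\min_{\gamma>0}\max\{\psi(48\bar\varepsilon)T,\ \gamma K\},
$$
with $\log|\mathcal M|$ in place of $\mathsf{est}(\mathcal M,T)$. Since $c\log(eT)=O(c^2\log_cT)$ for $T\ge2$, this follows from (7) by tuning $\gamma$.

Their Theorem 3.4 treats infinite classes. It assumes a bound $B$ on the densities and on the mass of the dominating kernel, and it loses a factor $\log^2(BT)$ in both the prefactor and the radius. Bound (7) needs neither the assumption nor these factors.

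#### 3.2.1 Theorem 2: Proof Sketch

The oracle keeps weights on a cover. After each round it moves them halfway toward their Bayesian update, so no weight shrinks by more than half. This makes the update robust to the error of the cover. The reciprocal weight of a cover element near $M^\star$ yields a supermartingale, and Markov's inequality bounds the estimation error. The definition of the DEC converts this error into regret, and the shrinking confidence sets supply the localization.

### 3.3 Learnability

**Theorem 3 (Learnability).** *Suppose rewards lie in $[0,1]$ and $\mathcal M$ is convex. Suppose also that some $M_0\in\mathcal M$ has constant mean reward, and that $\mathsf{est}(\mathcal M,T)=\widetilde O(T^q)$ for some $q<1$.*

1. *If $\gamma^\rho\,\mathsf{dec}_\gamma(\mathcal M)\to0$ as $\gamma\to\infty$ for some $\rho>0$, then $\mathfrak M(\mathcal M,T)/T^p\to0$ for some $p<1$.*
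2. *If $\liminf_{\gamma\to\infty}\gamma^\rho\,\mathsf{dec}_\gamma(\mathcal M)>0$ for all $\rho>0$, then $\mathfrak M(\mathcal M,T)/T^p\to\infty$ for all $p<1$.*

This is FKQR's Theorem 3.5 without its bounded-density hypothesis.

## 4 Additional Related Work

**The original proof.** The closest work is FKQR itself. We take from it the choice of an alternative against the average decision distribution $\bar p$, and the plan of combining localization with a multiplicative change of measure.

FKQR truncate regret by an indicator and then control the discarded part through a case analysis with three error terms (their Lemma C.1). They also use a multiplicative Pinsker inequality (Lemma A.11) and a Hellinger chain rule, proved by smoothing and comparison with KL divergence (Lemmas A.10 and A.13). Their in-expectation bound has a separate proof and a further lemma (A.12). Inequality (5) and Lemma 1 replace all of these.

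**Later lower bounds.** Foster, Golowich, and Han (2023) prove in-expectation bounds for a constrained DEC and compare it with the localized DEC; see also the notes of Foster and Rakhlin (2023). Glasgow and Rakhlin (2023) remove logarithmic factors for Gaussian bandits by stopping and modifying the algorithm. Chen et al. (2024) obtain general DEC bounds from an interactive Fano method, a quantile DEC, and the chain rule.

Thus in-expectation bounds and the removal of logarithms both have precedents. These works also allow reference models outside $\mathcal M$, which Theorem 1 does not. Our contribution is a direct route to FKQR's theorem, with no auxiliary complexity measure, modified algorithm, or imported chain rule.

The expected excess in (1) is the quantity underlying conditional value-at-risk. Bongole, Oechtering, and Skoglund (2026) give Hellinger-based lower bounds for that criterion in interactive problems.

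**Hellinger chain rules.** Jayram (2009) proved that squared Hellinger distance obeys a chain-rule inequality with an absolute constant. Foster, Han, Qian, and Rakhlin (2024, Lemma D.2) give the constant $7$. Hu and Ghuge (2026) quote a version with constant $4$, which they attribute to Wu (2024).

Any of these, combined with FKQR's Lemma A.11, implies Lemma 1 with larger constants. What we believe to be new is the direct proof through (4). Clipping likelihood ratios is a classical device (Huber, 1965), and carrying an extra parameter through an induction is familiar from Bellman-function proofs of martingale inequalities.

**Robust estimation.** Our oracle is the Soft-Bayes rule of Orseau, Lattimore, and Legg (2017) with rate $1/2$. We restrict it to the confidence set by the sleeping-experts device that FKQR also use. Its analysis rests on the test statistic of Suresh (2021), and Lemma 2 below is a variant of his Lemma 4. Bounded transforms of likelihood ratios also underlie the $\rho$-estimators of Baraud and Birgé (2018).

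## 5 Discussion

The DEC lower bound requires only that events likely under the reference model remain likely under the alternative. This one-sided statement is easier to prove than a bound on the Hellinger distance between histories, and it may shorten other adaptive two-point arguments. We have not revisited FKQR's Bayesian refinement in terms of decision-space covers (their Section 3.4), or their bounds on the DEC for particular problems.

## References

- Y. Baraud and L. Birgé (2018). Rho-estimators revisited: General theory and applications. *Annals of Statistics*. arXiv:1605.05051.
- R. Bongole, T. J. Oechtering, and M. Skoglund (2026). Instantiating Bayesian CVaR lower bounds in interactive decision making problems. arXiv:2604.12519.
- F. Chen, D. J. Foster, Y. Han, J. Qian, A. Rakhlin, and Y. Xu (2024). Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. arXiv:2410.05117.
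- D. J. Foster, N. Golowich, and Y. Han (2023). Tight guarantees for interactive decision making with the Decision-Estimation Coefficient. *COLT*. arXiv:2301.08215.
- D. J. Foster, Y. Han, J. Qian, and A. Rakhlin (2024). Online estimation via offline estimation: An information-theoretic framework. arXiv:2404.10122.
- D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- D. J. Foster and A. Rakhlin (2023). Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.
- M. Glasgow and A. Rakhlin (2023). Tight bounds for $\gamma$-regret via the Decision-Estimation Coefficient. arXiv:2303.03327.
- T. Hu and R. Ghuge (2026). Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- P. J. Huber (1965). A robust version of the probability ratio test. *Annals of Mathematical Statistics*.
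- T. S. Jayram (2009). Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*.
- L. Orseau, T. Lattimore, and S. Legg (2017). Soft-Bayes: Prod for mixtures of experts with log-loss. *ALT*. arXiv:1901.02230.
- A. T. Suresh (2021). Robust hypothesis testing and distribution estimation in Hellinger distance. *AISTATS*. arXiv:2011.01848.

## Appendix A: Technical Tools

The following lemma is needed only for the upper bound.

**Lemma 2.** *For probability densities $m,u,v$, with the convention $0/0=1$,*
$$
\int m\,\frac{2v}{u+v}\le1-\tfrac14D_H^2(u,v)+5D_H^2(m,u).
$$

**Proof.** Let $\xi=\frac{2v}{u+v}-1\in[-1,1]$, let $a=D_H(m,u)$, and let $\Delta=\int\xi^2(u+v)$. We have $\xi(u+v)=v-u$ and $u+v\le(\sqrt u+\sqrt v)^2$, so $\Delta\ge D_H^2(u,v)$.

Since $u=\frac12(u+v)(1-\xi)$, we get $\int\xi u=-\Delta/2$. Next, write $m-u=(\sqrt m-\sqrt u)^2+2\sqrt u(\sqrt m-\sqrt u)$. Cauchy-Schwarz and AM-GM give
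$$
\int\xi(m-u)\le a^2+2a\sqrt\Delta\le5a^2+\Delta/4.
$$
Adding the two relations, $\int\xi m\le5a^2-\Delta/4$. ∎

## Appendix B: Proofs from Sections 2 and 3

### B.1 Proof of Theorem 2

**The oracle.** Since $K>\mathsf{est}(\mathcal M,T)$, there is an $\alpha$-cover $\mathcal C$ of size $N$ with $\log N+\alpha^2T\le K$. Start with weights $W^1\equiv1$ on $\mathcal C$.

In round $t$, let $\widehat M^t$ be the mixture of the models in $\mathcal C\cap\mathcal M^t$ with coefficients proportional to $W^t$, and let $\widehat m^t$ be its density. For $M\in\mathcal C\cap\mathcal M^t$, set
$$
W^{t+1}(M)=W^t(M)\cdot\frac{\widehat m^t(y^t\mid\pi^t)+m^M(y^t\mid\pi^t)}{2\,\widehat m^t(y^t\mid\pi^t)},
$$
with $0/0=1$. Leave the other weights unchanged. The weights stay positive, and their sum stays $N$. If $\mathcal C\cap\mathcal M^t$ is empty, the algorithm may act arbitrarily.

**Estimation error.** Let $M^\circ\in\mathcal C$ be within $\alpha$ of $M^\star$. Let $\tau$ be the first $t$ with $\sum_{i\le t}e_i(M^\circ)>24K$, or $T$ if there is none. For $t\le\tau$ we have $M^\circ\in\mathcal M^t$. Applying Lemma 2 to the densities of $M^\star,M^\circ,\widehat M^t$ and averaging over $\pi^t$ gives
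$$
\mathbb E^{M^\star}\Big[\frac{W^t(M^\circ)}{W^{t+1}(M^\circ)}\ \Big|\ \text{rounds }1,\dots,t-1\Big]\le1-\tfrac14e_t(M^\circ)+5\alpha^2.
$$
Since $1+x\le e^x$, the process
$$
S_t=\frac1{W^{t+1}(M^\circ)}\exp\Big(\frac14\sum_{i\le t}e_i(M^\circ)-5\alpha^2t\Big),
$$
stopped at $\tau$, is a nonnegative supermartingale with $S_0=1$.

If $\sum_{t\le T}e_t(M^\circ)>24K$, then $S_\tau\ge N^{-1}e^{6K-5\alpha^2T}\ge e^K\ge1/\delta$. By Markov's inequality, this has probability at most $\delta$. We work on the complementary event, where the triangle inequality gives
$$
\sum_{t\le T}e_t(M^\star)\le48K+2\alpha^2T\le50K.
$$
Thus $M^\circ,M^\star\in\mathcal M^t$ and $\widehat M^t\in\mathrm{co}(\mathcal M^t)$ for all $t\le T$. By the choice of $p^t$,
$$
\mathrm{Reg}^{M^\star}\le\sum_{t=1}^T\mathsf{dec}_\gamma(\mathcal M^t,\widehat M^t)+50\gamma K.
$$

**Localization.** This step follows FKQR. To obtain (6), it suffices to show that every $M\in\mathcal M^t$ satisfies
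$$
\Gamma:=\sup_\pi f^M(\pi)-\sup_\pi f^{\widehat M^t}(\pi)\le300\,\bar\varepsilon\,T/t.
$$
Let $t\ge2$ and $i<t$. Since $M\in\mathcal M^i$, the choice of $p^i$ gives $\mathbb E_{\pi\sim p^i}[g^M(\pi)]\le D+\gamma e_i(M)$. Using bounded rewards, then $x\le\frac1{2\gamma}+\frac\gamma2x^2$ and the triangle inequality,
$$
\Gamma\le\mathbb E_{\pi\sim p^i}\big[g^M(\pi)+D_H(M(\pi),\widehat M^t(\pi))\big]\le D+\frac1{2\gamma}+2\gamma e_i(M)+\gamma e_i(\widehat M^t).
$$
We have $\sum_{i<t}e_i(M)\le50K$, and the same holds for $\widehat M^t$ by convexity. Averaging over $i<t$ gives
$$
\Gamma\le D+\frac1{2\gamma}+\frac{150\gamma K}{t-1}\le300\,\bar\varepsilon\,T/t.
$$
For $t=1$, note that $\bar\varepsilon T\ge\gamma K+1/\gamma\ge2\sqrt K$. If $N\ge2$, then $\Gamma\le1\le2\sqrt K$. If $N=1$, then $\Gamma\le\alpha\le\sqrt K$. This proves (6).

**Summation.** For $\lambda\ge1$, rounding $\lambda$ up to a power of $c$ shows that $\psi(\lambda\bar\varepsilon)\le c\lambda\,\psi(\bar\varepsilon)$. Take $\lambda=300T/t$ and use $\sum_{t\le T}1/t\le\log(eT)$ to obtain (7). ∎

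### B.2 Proof of Theorem 3

**Part 1.** Convexity gives $D=\mathsf{dec}_\gamma(\mathcal M)$. Apply (6) with $\delta=1/T$ and $\psi\le D$:
$$
\mathfrak M(\mathcal M,T)\le T\,\mathsf{dec}_\gamma(\mathcal M)+50\gamma\big(\mathsf{est}(\mathcal M,T)+\log T\big)+1.
$$
We may assume $q\ge0$. With $\gamma=T^{(1-q)/(1+\rho)}$, the bound is $\widetilde O(T^{(1+\rho q)/(1+\rho)})$, and this exponent is below $1$.

**Part 2.** We use the rescaling idea of FKQR's Lemma B.1. For $M\in\mathcal M$, let $M'=\frac34M_0+\frac14M\in\mathcal M$. Then $g^{M'}=\frac14g^M\in[0,\frac14]$, so $M'\in\mathcal M^\infty_{1/4}(\bar M')$ for all $M,\bar M\in\mathcal M$. By joint convexity,
$$
D_H^2(M'(\pi),\bar M'(\pi))\le\tfrac14D_H^2(M(\pi),\bar M(\pi)).
$$
Taking $\gamma=T$ in Theorem 1(b) therefore gives $d\ge\frac14\mathsf{dec}_T(\mathcal M)$. Hence $\mathfrak M(\mathcal M,T)\ge T\,\mathsf{dec}_T(\mathcal M)/12$. The claim follows from the hypothesis with any $\rho\in(0,1-p)$. ∎

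### B.3 Bounded Means Do Not Suffice

**Proposition 1.** *For all large $T$, there are a two-model class with mean rewards in $[0,1]$, a value $\delta\in(0,1)$, and an algorithm whose regret is almost surely smaller than (3) under both models.*

**Proof.** Let $\Pi=\{a,b\}$, $\gamma=T^{2/3}$, and $\eta=1/(4\gamma)$. Define two models:

- $\bar M$ pays $1$ at $a$ and $0$ at $b$.
- $M$ pays $1$ at $b$. At $a$, it pays $1$ with probability $1-\eta$ and $1-1/\eta$ otherwise, so $f^M(a)=0$.

Playing $b$ once identifies the model, so regret at most $1$ is achievable almost surely.

Both models have optimal value $1$, so $\mathcal M_\varepsilon(\bar M)=\{M,\bar M\}$ for every $\varepsilon\ge0$. Also $h(a)\le2\eta$ and $h(b)=2$. If $p(b)=x$, the DEC objective equals $x$ against $\bar M$, and it is at least $(1-x)/2-2\gamma x$ against $M$. The larger of these two values is at least $1/(4\gamma+3)$.

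For large $T$ we have $\gamma>\sqrt{C(T)T}$. With $\delta=1/(15T)$, the quantity (3) is therefore $\Omega(T^{1/3}/\log T)$, which eventually exceeds $1$. ∎
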